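# Relative-Error Matrix Approximation with Logarithmically Many Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarlós showed that $O(k/\epsilon)$ random linear combinations of the rows of an $m\times n$ matrix $A$ span a rank-$k$ approximation with error at most $(1+\epsilon)\|A-A_k\|_F$, and suggested that his construction could be made to use fewer random bits. The best bound we know of for this number of combinations is $O(\log m+\log^2k)$ bits. We determine the number of bits up to a constant factor. The idea is to let a very cheap sketch destroy a few directions, and to recover them recursively. We obtain the following.

- An explicit data-independent sketch with $O(k/\epsilon)$ rows and $O(\log\log k)$ non-zero entries per column that attains the same guarantee from $O(\log m)$ random bits. In particular, an explicit list of polynomially many such sketches serves every input.
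- A matching lower bound. For failure probability $\delta$ and $O((k/\epsilon)\log(1/\delta))$ rows, the optimal number of bits is $\Theta(\log(m/\delta))$ whenever the sketch has fewer rows than $A$.
- For inputs that arrive row by row, a deterministic data-dependent two-pass algorithm whose running time is within a logarithmic factor of Sarlós's.

## 1 Introduction

This paper studies how much randomness is needed to approximate a large matrix by random projection. Our starting point is the main result of Sarlós [24, Theorem 14]. If $A\in\mathbb R^{m\times n}$ and $S$ is a matrix of independent signs with $r=\Theta(k/\epsilon)$ rows, then with constant probability

$$\|A-\Pi_{SA,k}(A)\|_F\le(1+\epsilon)\|A-A_k\|_F. \tag{1}$$

Here $A_k$ is the best rank-$k$ approximation of $A$, and $\Pi_{SA,k}(A)$ is the best one whose rows lie in the row space of $SA$. Since $S$ is chosen without looking at $A$, two passes over the input suffice to compute the approximation.

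This matrix takes $\Theta(mk/\epsilon)$ random bits. Appendix A of [24] lowers the count to $O(mk+(k/\epsilon)\log m)$ and raises the possibility of going further. Later work offers a choice: $O(\log m)$ bits with more than $O(k/\epsilon)$ rows, or $O(k/\epsilon)$ rows with $O(\log m+\log^2k)$ bits. In the second case the family of sketches has quasi-polynomial size when $k=m^{\Omega(1)}$.

Our main result, Theorem 7, achieves (1) with $O(k/\epsilon)$ rows and $O(\log m)$ bits simultaneously. The sketch has entries in $\{0,\pm1\}$, and only $O(\log\log k)$ of them are non-zero in each column. Theorem 9 shows that the number of bits is optimal up to a constant factor for all $k$ and $\epsilon$.

The usual proof of (1) requires $S$ to be well conditioned on a $k$-dimensional subspace. With $O(k)$ rows, the trace method establishes this through a moment of order $\log k$, which is where the $\log^2k$ bits go. We use second moments only, in two kinds of step. Up to lower-order factors, for a parameter $L$ they work as follows.

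- Hashing $kL^2$ coordinates into $kL$ takes $O(\log L)$ bits and damages only $k/L$ directions of the subspace.
- A further sketch with fewer than $k$ rows, again from $O(\log L)$ bits, reduces $k/L$ damaged directions to $k/L^2$.

We nest these steps, squaring $L$ at each level. After $\log\log k$ levels fewer than one direction is damaged, and the seed lengths form a geometric series.

Section 2 constructs the hashing step and bounds its error on matrix products. Section 3 nests it to recover the solution of an $\ell_2$ regression. Section 4 derives the SVD result and the lower bound. Appendix A gives the deterministic algorithm.

## 1.1 Comparison with previous results

The table lists data-independent sketches that satisfy (1) with constant probability. Constant factors are omitted.

| Construction | Rows | Non-zeros per column | Random bits |
|---|---|---|---|
| Sarlós [24, Theorem 14] | $k/\epsilon$ | $k/\epsilon$ | $mk/\epsilon$ |
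| Sarlós [24, Theorem 17] | $k/\epsilon$ | $k/\epsilon$ | $mk+(k/\epsilon)\log m$ |
| Clarkson and Woodruff [11] | $k/\epsilon$ | $k/\epsilon$ | $k\log m$ |
| CountSketch [12, 21, 23] | $k^2+k/\epsilon$ | $1$ | $\log m$ |
| Sparse injections [6] | $k/\epsilon$ | $\log k$ | at least $m$ |
| Sparse embeddings [9, 10] | $k/\epsilon$ | $\log^3k$ | $\log m+\log^2k$ |
| **Theorem 7** | $k/\epsilon$ | $\log\log k$ | $\log m$ |

The lines for [6, 9, 10] give those results the benefit of standard reductions. We use them at constant distortion and append a CountSketch with $O(k/\epsilon)$ rows, as in [24, Appendix A]. The embedding of Chenakkod, Dereziński and Dong [9, Theorem 3.2] needs $O(\log k)$-wise independence, and we apply it after hashing to $O(k^2)$ coordinates.

If only the rank has to be preserved, explicit families of polynomial size are due to Gabizon and Raz [14]. They come with no control of the error when the input has a tail. Derandomized Johnson–Lindenstrauss transforms [19] do control the error, but a union bound over a net of the subspace costs $\Omega(k)$ bits.

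Other resources in Sarlós's theorem have also been improved, including time [12], space [4, 11] and the number of matrix-vector products [3]. We do not improve on those randomized bounds.

Several ingredients of our construction have precedents. Hashing with signs is CountSketch [8]. Seeds whose length depends on the compression ratio appear in the work of Goldreich and Wigderson [17], and gradual dimension reduction is used to save randomness in [7, 19]. The doubly exponential decay of collisions in geometrically shrinking tables goes back to Broder and Karlin [5]. The pattern of compressing, recursing and then correcting is that of Spielman's codes [25]. Our contribution is a version of these steps for arbitrary real subspaces in the presence of noise, in which the error stays bounded over all levels.

Among deterministic methods, Frequent Directions [16, 20] takes $O(mnk/\epsilon)$ time however sparse the input is. Its sparse variant [15] is randomized. Appendix A uses the known mergeability of Frequent Directions to obtain a running time of the form given in [15] without randomness.

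## 1.2 Preliminaries

**Linear algebra and notation.** Logarithms are to base 2, and $M$ is the number of non-zero entries of $A$. We count arithmetic operations on real numbers, and the SVD of an $a\times b$ matrix with $a\ge b$ costs $O(ab^2)$ of them. The orthogonal projector onto the row space of $B$ is $P_B$, so that $\Pi_{B,k}(A)=(AP_B)_k$.

For real $d\ge0$ put

$$\tau_d(B)=\min_{\operatorname{rank}(C)\le d}\|B-C\|_F.$$

Thus $\tau_d(B)=\|B\|_F$ when $d<1$. The definition immediately gives

$$\tau_{d+d'}(B+B')\le\tau_d(B)+\tau_{d'}(B'),\qquad \tau_d(XBY)\le\|X\|_2\,\tau_d(B)\,\|Y\|_2. \tag{2}$$

**Pseudorandom bits.** A random bit string $w$ is *$(q,\beta)$-biased* if $|\mathbf E(-1)^{\sum_{i\in I}w_i}|\le\beta$ for every non-empty set $I$ of at most $q$ positions. Our proofs use two results from the literature.

**Theorem 1 (Small-bias spaces [22, 2])** *For positive integers $N,q$ and $0<\beta<1$, a $(q,\beta)$-biased string of length $N$ can be generated from $O(\log q+\log\log(4N)+\log(1/\beta))$ uniform bits. Each output bit is computable in time polynomial in $q$, $\log N$ and $\log(1/\beta)$.*

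**Theorem 2 (Expander walks [1, 18])** *For $0<\delta\le1/2$, from $s+O(\log(1/\delta))$ uniform bits one can compute in polynomial time $O(\log(1/\delta))$ elements of $\{0,1\}^s$ with the following property. Any fixed subset of density at least $1/2$ contains one of them with probability at least $1-\delta$.*

## 2 Matrix multiplication

We begin with a variant of CountSketch whose seed length is governed by the compression ratio. It cuts its input into blocks, changes signs, permutes each block and adds the blocks together.

**Definition 3** *Let $2\le r\le N$ be powers of two and let $0<\eta\le1/2$. Put $b=N/r$, $\rho=\log r$ and $\beta=\eta/(3b^2)$. Index rows by $\mathbb F_2^\rho$ and columns by $\mathbb F_2^\rho\times\{1,\dots,b\}$. Read shifts $z_1,\dots,z_b\in\mathbb F_2^\rho$ from a $(2\rho,\beta)$-biased string, and signs $\sigma_{(a,t)}$ from an independent $(4,\beta)$-biased string. An $r\times N$ fold with parameter $\eta$ is the matrix $H$ whose column $(a,t)$ has the entry $\sigma_{(a,t)}$ in row $a+z_t$ and zeros elsewhere.*

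By Theorem 1, the number of random bits used by a fold is

$$O\big(\log(N/r)+\log(1/\eta)+\log\log N\big). \tag{3}$$

**Lemma 4** *Let $H$ be an $r\times N$ fold with parameter $\eta$, and let $\Delta=H^TH-I$. For all matrices $X,Y$ with $N$ rows,*

$$\mathbf E\|X^T\Delta Y\|_F^2\le\frac2r\|X\|_F^2\|Y\|_F^2+\eta\|XX^T\|_F\|YY^T\|_F, \tag{4}$$

$$\mathbf E\big(\|HY\|_F^2-\|Y\|_F^2\big)^2\le\Big(\frac2r+\eta\Big)\|Y\|_F^4. \tag{5}$$

PROOF: Write $i\sim j$ if $i\ne j$ and columns $i,j$ of $H$ have their non-zero entries in the same row. Let $\Gamma$ be the adjacency matrix of this relation, so that $\Delta_{ij}=\sigma_i\sigma_j\Gamma_{ij}$. Every row of $H$ has exactly $b$ non-zero entries, hence $\|\Gamma\|_2\le b$.

Split $\mathbf E\Gamma$ into $r\times r$ blocks indexed by pairs $(t,t')$. The diagonal blocks vanish. For $t\ne t'$, the $(a,a')$ entry of the block is $\Pr(z_t+z_{t'}=a+a')$. The characters of $\mathbb F_2^\rho$ diagonalize this block, with eigenvalues $\mathbf E(-1)^{\langle u,z_t+z_{t'}\rangle}$. The eigenvalue is 1 for $u=0$ and has absolute value at most $\beta$ otherwise. So the block is within $\beta$, in spectral norm, of the matrix with all entries $1/r$. Consequently, for non-negative vectors $x,y$,

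$$\mathbf E\,x^T\Gamma y\le\frac1r\|x\|_1\|y\|_1+b\beta\|x\|_2\|y\|_2. \tag{6}$$

Let $G=XX^T$ and $K=YY^T$, and let $x,y$ be their diagonals. Summing over ordered pairs,

$$\|X^T\Delta Y\|_F^2=\sum_{i\sim j}\ \sum_{i'\sim j'}\sigma_i\sigma_j\sigma_{i'}\sigma_{j'}\,G_{ii'}K_{jj'}.$$

Fix the shifts. The terms with $\{i,j\}=\{i',j'\}$ add up to $\sum_{i\sim j}(G_{ii}K_{jj}+G_{ij}K_{ij})$. This is at most $2x^T\Gamma y$, because $|G_{ij}K_{ij}|\le(x_iy_j+x_jy_i)/2$. In each remaining term the product of signs is a non-empty parity of at most four bits. Writing $|G|$ and $|K|$ for entrywise absolute values, the expectation of these terms is at most

$$\beta\operatorname{tr}\big(|G|\,\Gamma\,|K|\,\Gamma\big)\le\beta b^2\|G\|_F\|K\|_F.$$

Now average over the shifts using (6). Since $\|x\|_2\le\|G\|_F$, $\|y\|_2\le\|K\|_F$ and $2b\beta+b^2\beta\le\eta$, we obtain (4).

For (5), square the identity $\|HY\|_F^2-\|Y\|_F^2=\sum_{i\sim j}\sigma_i\sigma_jK_{ij}$. The terms with $\{i,j\}=\{i',j'\}$ contribute $2\sum_{i\sim j}K_{ij}^2\le2y^T\Gamma y$. The others contribute at most $\beta(\sum_{i\sim j}|K_{ij}|)^2\le\beta b^2\|y\|_1^2$ in expectation. Another application of (6) finishes the proof. $\square$

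## 3 The $\ell_2$ regression

Let $U$ have orthonormal columns. The regression $\min_X\|A-UX\|_F$ has solution $U^TA$ and value

$$\mathcal Z(U,A)=\|A-UU^TA\|_F.$$

We want the rows of the solution to lie close to the row space of $SA$. At intermediate stages we allow arbitrarily large errors in $d$ directions, and therefore measure

$$e_d(S,U,A)=\tau_d\big(U^TA(I-P_{SA})\big).$$

Neither quantity changes when $U$ is multiplied on the right by an orthogonal matrix. If $U$ has no columns then $e_d=0$.

The next lemma shows that a fold reduces the problem to a smaller one of the same kind.

**Lemma 5** *Let $0<\theta\le1/2$, $d\ge1$ and $0<d'\le d$. Let $U$ and $A$ have $N$ rows, let $U$ have at most $d$ orthonormal columns, and put $\mathcal Z=\mathcal Z(U,A)$. Let $H$ be an $r\times N$ fold with parameter $\eta$, where*

$$r\ge\frac{8d^2}{\theta^3d'},\qquad\eta\le\frac{\theta^3d'}{4d}.$$

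*Let $U'$ be an orthonormal basis of the column space of $HU$. With probability at least $1-3\theta$,*

$$\mathcal Z(U',HA)\le(1+\theta)\mathcal Z, \tag{7}$$

*and for every matrix $S'$ with $r$ columns and every $d''\ge0$,*

$$e_{d'+d''}(S'H,U,A)\le(1+\theta)\,e_{d''}(S',U',HA)+2\theta\mathcal Z. \tag{8}$$

*In particular, taking $S'=I$ and $d''=0$,*

$$e_{d'}(H,U,A)\le2\theta\mathcal Z. \tag{9}$$

PROOF: Let $\Delta=H^TH-I$ and $R=A-UU^TA$. Obtain $R^\circ$ from $R$ by setting its $\lfloor d'/2\rfloor$ largest singular values to zero. Then $\|R^\circ\|_2^2\le2\mathcal Z^2/d'$, and hence $\|R^\circ R^{\circ T}\|_F\le\mathcal Z^2\sqrt{2/d'}$.

Put $w=\theta^3d'/(4d)$. Both $2d/r$ and $\eta$ are at most $w$, so Lemma 4 gives

$$\begin{aligned}
\mathbf E\|U^T\Delta U\|_F^2&\le2wd=\theta^3d'/2,\\
\mathbf E\|U^T\Delta R^\circ\|_F^2&\le w\big(1+\sqrt{2d/d'}\big)\mathcal Z^2\le\theta^3\mathcal Z^2,\\
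\mathbf E\big(\|HR\|_F^2-\mathcal Z^2\big)^2&\le2w\mathcal Z^4\le\theta^3\mathcal Z^4.
\end{aligned}$$

By Markov's inequality, with probability at least $1-3\theta$ we have

$$\|U^T\Delta U\|_F^2\le\theta^2d'/2,\qquad\|U^T\Delta R^\circ\|_F\le\theta\mathcal Z,\qquad\|HR\|_F^2\le(1+\theta)\mathcal Z^2. \tag{10}$$

Assume (10). The columns of $HA-HR$ lie in the span of $U'$. Thus $\mathcal Z(U',HA)\le\|HR\|_F$, which proves (7).

Rotate $U$ so that $U^T\Delta U$ is diagonal. Write $U=[U_0,U_1]$, where $U_1$ collects the columns whose diagonal entry exceeds $\theta$ in absolute value. By (10) there are at most $d'/2$ of them. The matrix $D=(HU_0)^THU_0$ is diagonal with entries at least $1-\theta$. Moreover $(HU_0)^THU_1=0$ and $(HU_0)^THR=U_0^T\Delta R$. It follows that

$$(HU_0)^THA=DU_0^TA+U_0^T\Delta R.$$

Let $L=D^{-1}(HU_0)^TU'$. Then $\|L\|_2\le(1-\theta)^{-1/2}\le1+\theta$. Since $U'U'^THU_0=HU_0$,

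$$U_0^TA=L\,U'^THA-D^{-1}U_0^T\Delta R^\circ-D^{-1}U_0^T\Delta(R-R^\circ).$$

The second term has Frobenius norm at most $2\theta\mathcal Z$, and the third has rank at most $d'/2$. The rows $U_1^TA$ add at most $d'/2$ to the rank. Multiplying on the right by $I-P_{S'HA}$ and applying (2) proves (8). $\square$

We now use (8) to descend through the levels, and (9) to remove the exceptional directions on the way back.

**Theorem 6** *Let $m\ge2$ and $1\le k\le m$. There is a random matrix $T$ with $O(k)$ rows and $m$ columns, generated from $O(\log m)$ bits, with the following property. For every $A$ with $m$ rows and every $U$ with $m$ rows and at most $k$ orthonormal columns,*

$$\Pr\Big(\|U^TA(I-P_{TA})\|_F\le\mathcal Z(U,A)\Big)\ge0.95.$$

*Each column of $T$ has $O(\log\log4k)$ non-zero entries. They equal $\pm1$ and can be computed from the seed in $\operatorname{polylog}(m)$ time.*

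PROOF: [Construction] Round $k$ up to a power of two that is at least 4, and let $J=\lceil\log\log k\rceil$. For $0\le j\le J$ set

$$\theta_j=2^{-j-8},\qquad d_j=2^{-2^j-4j}k,\qquad N_j=2^{2^j+7j+27}k,\qquad r_j=2^{33-j}k.$$

For $j<J$ these values satisfy

$$N_j=\frac{8k^2}{\theta_j^3d_j},\qquad r_j=\frac{8(2d_j)^2}{\theta_j^3d_{j+1}}. \tag{11}$$

If $N_J<m$, increase $N_J$ to the least power of two that is at least $m$. For $0\le j<J$ take mutually independent folds

- $H_j$, of size $N_j\times N_{j+1}$, with parameter $\theta_j^3d_j/(4k)$;
- $F_j$, of size $r_j\times N_{j+1}$, with parameter $\theta_j^3d_{j+1}/(8d_j)$.

Define

$$S_0=I_{N_0},\qquad S_{j+1}=\begin{bmatrix}S_jH_j\\F_j\end{bmatrix},$$

and let $T$ consist of the first $m$ columns of $S_J$. Using $T$ amounts to using $S_J$ after padding $U$ and $A$ with zero rows.

[Resources] The number of rows is $N_0+\sum_{j<J}r_j=O(k)$. Every column of $S_jH_j$ is, up to sign, a column of $S_j$. So each column of $S_j$ has exactly $j+1$ non-zero entries, all $\pm1$. They are found by evaluating one column of each fold.

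We have $2^J<2\log k$. Thus $\log N_j=O(\log k)$ for $j<J$, and $\log N_J=O(\log m)$. By (3), level $j<J-1$ uses $O(2^j+\log\log k)$ bits and level $J-1$ uses $O(\log m)$ bits. The total is

$$O\big(2^J+(\log\log k)^2+\log m\big)=O(\log m).$$

The time per column follows from Theorem 1.

[Error] Let $\Theta_j=\sum_{i<j}\theta_i$ and $c_j=e^{4\Theta_j}-1$. We prove by induction that for all $U,A$ with $N_j$ rows, where $U$ has at most $k$ orthonormal columns,

$$\Pr\big(e_{d_j}(S_j,U,A)\le c_j\mathcal Z(U,A)\big)\ge1-6\Theta_j. \tag{12}$$

For $j=0$ the error is zero. Suppose (12) holds for $j$, and let $U,A$ have $N_{j+1}$ rows. Abbreviate $\theta=\theta_j$ and $\mathcal Z=\mathcal Z(U,A)$.

By (11), Lemma 5 applies to $H_j$ with $(d,d')=(k,d_j)$. The matrix $S_j$ is independent of $H_j$, so we may condition on $H_j$ and apply (12) to $U'$ and $H_jA$. By (7) and (8), with probability at least $1-6\Theta_j-3\theta$,

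$$e_{2d_j}(S_jH_j,U,A)\le c\mathcal Z,\qquad\text{where }c=(1+\theta)^2c_j+2\theta. \tag{13}$$

Fix $H_j$ and $S_j$ for which (13) holds, and put $\bar A=A(I-P_{S_jH_jA})$. Rotate $U$ by the left singular vectors of $U^T\bar A$. By (13) we can then write $U=[W,W']$, where $W$ has at most $2d_j$ columns and $\|W'^T\bar A\|_F\le c\mathcal Z$. Hence

$$\mathcal Z(W,\bar A)\le\|(I-UU^T)\bar A\|_F+\|W'^T\bar A\|_F\le(1+c)\mathcal Z.$$

The fold $F_j$ is independent of $W$ and $\bar A$. By (11), Lemma 5 applies to it with $(d,d')=(2d_j,d_{j+1})$. So by (9), with probability at least $1-3\theta$,

$$\tau_{d_{j+1}}\big(W^T\bar A(I-P_{F_j\bar A})\big)\le2\theta(1+c)\mathcal Z. \tag{14}$$

If $2d_j<1$ the lemma is not needed, since $W$ has no columns and (14) is trivial.

Let $P=P_{S_{j+1}A}$. The row space of $S_{j+1}A$ contains the rows of $S_jH_jA$ and of $F_jA$, and therefore also those of $F_j\bar A$. Thus

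$$A(I-P)=\bar A(I-P)=\bar A(I-P_{F_j\bar A})(I-P).$$

We bound the rows belonging to $W$ by (14), and those belonging to $W'$ by $c\mathcal Z$. By (2),

$$e_{d_{j+1}}(S_{j+1},U,A)\le\big(c+2\theta(1+c)\big)\mathcal Z.$$

The induction closes because

$$1+c+2\theta(1+c)=(1+2\theta)(1+c)\le(1+2\theta)(1+\theta)^2(1+c_j)\le1+c_{j+1}.$$

Finally, $d_J\le2^{-4J}<1$, so $e_{d_J}$ is the full Frobenius norm of the error. Since $\Theta_J\le2^{-7}$, we have $c_J<1$ and $6\Theta_J<0.05$. $\square$

## 4 Relative-error SVD

Theorem 6 provides a constant-factor approximation, and one more sketch turns it into a relative-error one. This last step is Sarlós's [24, Claim 16], which builds on the adaptive sampling of Deshpande et al. [13].

**Theorem 7** *Let $m\ge2$, $1\le k\le m$ and $0<\epsilon\le1$. There is a random matrix $S\in\{0,\pm1\}^{r\times m}$ with $r=O(k/\epsilon)$, generated from $O(\log m)$ uniform bits, such that for every $n$ and every $A\in\mathbb R^{m\times n}$, with probability at least $9/10$,*

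$$\|A-\Pi_{SA,k}(A)\|_F\le(1+\epsilon)\|A-A_k\|_F.$$

*Each column of $S$ has $O(\log\log4k)$ non-zero entries and is computable from the seed in $\operatorname{polylog}(m)$ time. Given $S$, the SVD of $\Pi_{SA,k}(A)$ can be computed in two passes, $O(Mr+(m+n)r^2)$ time and $O((m+n)r)$ space.*

PROOF: If $k/\epsilon\ge m$, take $S=I$. Otherwise let $T$ be as in Theorem 6, and let $r'$ be the least power of two that is at least $80k/\epsilon$. Take an independent $r'\times N$ fold with parameter $\eta=\epsilon/(40k)$, where $N$ is the least power of two that is at least $\max\{m,r'\}$. Let $F$ consist of its first $m$ columns, and put

$$S=\begin{bmatrix}T\\F\end{bmatrix}.$$

Since $k/\epsilon<m$, the fold uses $O(\log m)$ bits by (3). The claims about the size, sparsity and computability of $S$ follow.

Let $U$ hold $k$ leading left singular vectors of $A$, so that $\mathcal Z=\mathcal Z(U,A)=\|A-A_k\|_F$. Put $\bar A=A(I-P_{TA})$. By Theorem 6, with probability at least $0.95$,

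$$\|\bar A\|_F^2=\|U^T\bar A\|_F^2+\|(I-UU^T)\bar A\|_F^2\le2\mathcal Z^2.$$

Fix such a $T$, and let $\Delta=F^TF-I$. By (4),

$$\mathbf E\|U^T\Delta\bar A\|_F^2\le\Big(\frac{2k}{r'}+\eta\sqrt k\Big)\|\bar A\|_F^2\le\frac{\epsilon}{10}\mathcal Z^2.$$

So $\|U^T\Delta\bar A\|_F^2\le2\epsilon\mathcal Z^2$ with probability at least $0.95$. The matrix

$$B=UU^T\big(AP_{TA}+F^TF\bar A\big)=UU^T(A+\Delta\bar A)$$

has rank at most $k$, and its rows lie in the row space of $SA$. Therefore

$$\|A-\Pi_{SA,k}(A)\|_F^2\le\|A-B\|_F^2=\mathcal Z^2+\|U^T\Delta\bar A\|_F^2\le(1+\epsilon)^2\mathcal Z^2.$$

The algorithm is that of [24]. The first pass forms $SA$. An orthonormal basis $Q$ of its row space takes $O(nr^2)$ time. The second pass forms $AQ$ in $O(Mr)$ time. Finally the SVD of $(AQ)_kQ^T=\Pi_{SA,k}(A)$ takes $O((m+n)r^2)$ time. $\square$

Enumerating the seeds gives a list of $m^{O(1)}$ sketches, constructible in polynomial time, of which at least nine tenths satisfy (1) for any given $A$. The failure probability can also be reduced with few additional bits.

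**Corollary 8** *For $0<\delta\le1/2$, there is an explicit sketch with $O((k/\epsilon)\log(1/\delta))$ rows, generated from $O(\log(m/\delta))$ bits, that satisfies (1) with probability at least $1-\delta$ for every $A$.*

PROOF: For fixed $A$, at least nine tenths of the seeds in Theorem 7 are successful. Choose $O(\log(1/\delta))$ seeds by Theorem 2 and stack their sketches. With probability at least $1-\delta$ one of them is successful, and enlarging the row space cannot increase the error. $\square$

We next show that these seed lengths are optimal. The bound applies to all data-independent sketches, whether or not they are explicit or sparse.

**Theorem 9** *Let $1\le k\le m$, $1\le r<m$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Suppose that $S\in\mathbb R^{r\times m}$ is generated from $s$ uniform bits and satisfies (1) with probability at least $1-\delta$ for every $A\in\mathbb R^{m\times m}$. Then*

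$$2^s\ge\frac1\delta\Big\lfloor\frac{m-1}r\Big\rfloor\max\big\{k,\lfloor(5\epsilon)^{-1/3}\rfloor\big\}.$$

*In particular, if $r=O((k/\epsilon)\log(1/\delta))$, then $s\ge\frac14\log(m/\delta)-O(1)$.*

PROOF: Let $g=\lfloor(m-1)/r\rfloor$, and let $t$ be the maximum in the statement. Choose $\min\{2^s,gt\}$ seeds and divide them into at most $t$ groups of at most $g$ seeds. The sketches of group $i$ have fewer than $m$ rows in total, so they all annihilate some unit vector $w_i$. We construct one matrix $A$ on which every chosen seed fails. This gives $\min\{2^s,gt\}\le\delta2^s$, and hence $gt\le\delta2^s$.

If $t=k$, let $A$ be the orthogonal projector onto the span of the $w_i$. Then $A=A_k$, so (1) demands exact recovery. For a sketch in group $i$ we have $SAw_i=0$. Thus $\Pi_{SA,k}(A)w_i=0\ne Aw_i$, and the sketch fails.

Otherwise $\epsilon t^3\le1/5$. Choose the signs of the $w_i$ to maximize the length of $z=\sum_iw_i$, as in Bang's classical plank argument. From $\|z-2w_i\|_2\le\|z\|_2$ we get $\langle z,w_i\rangle\ge1$, while $\|z\|_2\le t$. Let $\mathcal U$ be a $k$-dimensional subspace containing $z$. The projection of each $w_i$ onto $\mathcal U$ has length at least $1/t$.

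Let $\mathcal W$ be the span of $\mathcal U$ and the $w_i$, and let $A$ be the sum of the orthogonal projectors onto $\mathcal U$ and $\mathcal W$. Its non-zero singular values are 2, with multiplicity $k$, and 1, with some multiplicity $p\le t$. In particular $\|A-A_k\|_F^2=p$.

Consider a sketch in group $i$, and put $y=A^+w_i$. Then $Ay=w_i$ and $\|y\|_2^2\le1-3/(4t^2)$. Since $SAy=0$, the matrix $B=\Pi_{SA,k}(A)$ satisfies $By=0$. With $Q=yy^T/\|y\|_2^2$,

$$\|A-B\|_F^2=\|AQ\|_F^2+\|A-(AQ+B)\|_F^2\ge\frac1{\|y\|_2^2}+\tau_{k+1}(A)^2\ge p+\frac3{4t^2}.$$

As $3/(4t^2)>3\epsilon t\ge(2\epsilon+\epsilon^2)p$, the sketch fails.

For the last statement, note that $g\ge m/(2r)\ge\frac12(m/r)^{1/4}$ and $t^4\ge kt^3\ge k/(40\epsilon)$. Therefore

$$2^s=\Omega\Big(\delta^{-1}\big(m/\log(1/\delta)\big)^{1/4}\Big)=\Omega\big((m/\delta)^{1/4}\big).\qquad\square$$

## 5 Conclusion

The relative-error theorem of [24] needs $\Theta(\log m)$ random bits, and an explicit sparse sketch attains this bound. Our constants are large, and we have not tried to optimize them. Three questions remain.

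- Can $O(k/\epsilon)$ rows and $O(\log m)$ bits be combined with a constant number of non-zeros per column?
- Can the number of rows in Corollary 8 be reduced to $O(k/\epsilon+\log(1/\delta))$ with the same seed length?
- Is there an explicit two-sided subspace embedding with $O(k)$ rows and $O(\log m)$ bits? Our proof avoids this property and does not establish it.

## Appendix

### A Relative-error SVD with no random bits

Theorem 9 concerns sketches chosen independently of the data. If the input arrives row by row and the linear combinations may depend on it, randomness can be removed at a logarithmic cost in time. The shrinking operation and its error analysis below are those of Frequent Directions [16, 20]. We add a representation of the intermediate summaries that keeps the input sparse.

**Theorem 10** *Let the rows of $A\in\mathbb R^{m\times n}$ arrive one at a time, let $1\le k<n$ and $0<\epsilon\le1$, and put $r=k/\epsilon$. A deterministic two-pass algorithm computes the SVD of a matrix $\widehat A$ of rank at most $k$ with $\|A-\widehat A\|_F\le(1+\epsilon)\|A-A_k\|_F$. It takes $O((Mr+mr^2)\log n+nr^2)$ time and $O(nr+mk)$ space.*

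PROOF: [Error] Let $\ell=\min\{k+\lceil k/\epsilon\rceil,\,n+1\}$. Let a matrix $C$ have singular values $\sigma_i$ and left singular vectors $u_i$. Put $\mu=\sigma_\ell^2$, with $\mu=0$ if $\operatorname{rank}(C)<\ell$. To *shrink* $C$ is to replace it by the matrix $C'$ with rows $\sqrt{1-\mu/\sigma_i^2}\;u_i^TC$, one for each $i$ with $\sigma_i^2>\mu$. Then $C'$ has fewer than $\ell$ rows, and $C'=LC$ for a matrix $L$ computable from $CC^T$. The difference $C^TC-C'^TC'$ lies between $0$ and $\mu I$, and has trace at least $\ell\mu$.

Suppose that $B$ is obtained from the rows of $A$ by repeatedly stacking and shrinking. Let $\bar\mu$ be the sum of the values $\mu$, and let $K=A^TA-B^TB$. Summing over the shrinking steps gives $0\preceq K\preceq\bar\mu I$ and $\operatorname{tr}K\ge\ell\bar\mu$. Let $P_*$ and $P$ project onto $k$ leading right singular vectors of $A$ and $B$ respectively. Since $K\preceq A^TA$,

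$$\ell\bar\mu\le\operatorname{tr}(KP_*)+\operatorname{tr}(K(I-P_*))\le k\bar\mu+\|A-A_k\|_F^2.$$

If $\ell=n+1$ then $\bar\mu=0$, and otherwise $\ell-k\ge k/\epsilon$. In both cases $k\bar\mu\le\epsilon\|A-A_k\|_F^2$. Also

$$\|AP\|_F^2\ge\|BP\|_F^2\ge\|BP_*\|_F^2\ge\|AP_*\|_F^2-k\bar\mu.$$

By the Pythagorean theorem, $\widehat A=AP$ has the required error.

[Resources] In the first pass, collect rows into a batch until it has $n$ rows, or it has at least $n\ell$ non-zeros, or the input ends. A batch occupies $O(n\ell)$ space, and there are at most $1+m/n+M/(n\ell)$ batches.

Divide a batch into groups of $\ell$ rows, the last possibly smaller. Stack and shrink these groups along a balanced binary tree. Let $A_v$ be the submatrix below node $v$, with $m_v$ rows and $M_v$ non-zeros. The summary at $v$ has the form $W_vA_v$, and we store only $W_v$, which has at most $\ell$ rows. At a leaf $W_v=I$.

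At an internal node with children $u,w$, the stacked summary is $C=WA_v$, where $W=\operatorname{diag}(W_u,W_w)$. We compute

$$CC^T=W\big(A_v(A_v^TW^T)\big)$$

in the indicated order, touching only the non-zero columns of $A_v$ in a reusable $n\times2\ell$ array. From this we compute $L$ and $W_v=LW$. Since $m_v\ge\ell$, the cost of the node is $O(M_v\ell+m_v\ell^2)$. The nodes on one level have disjoint sets of rows, and there are $O(\log n)$ levels. So all the trees together take $O((M\ell+m\ell^2)\log n)$ time. Processing one level at a time takes $O(n\ell)$ space.

At the root we form $W_vA_v$ explicitly, stack it with the summary of the earlier batches, and shrink. This costs $O(n\ell^2)$ per batch, and $O(M\ell+(m+n)\ell^2)$ in total. After the last batch we compute $k$ leading right singular vectors $V$ of the summary. The second pass forms $AV$ in $O(Mk)$ time. The SVD of $\widehat A=(AV)V^T$ then takes $O((m+n)k^2)$ time. $\square$
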